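\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\es}{\varepsilon_s}
\newcommand{\ew}{\varepsilon_n}
\newcommand{\ebMin}{\varepsilon_{b,\mathrm{min}}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Ord}{\operatorname{O}}
\newcommand{\ord}{\operatorname{o}}

\title{A Short Derivation of the Low-Signal-Energy Asymptotics of the Discrete-Time Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez's second-order expansion of the mutual information in the discrete-time Poisson channel is derived from the chain rule for divergence and elementary inequalities. A single argument covers additive Poisson noise and additive geometric noise, for every fixed input with finite second moment. Without noise, the expansion holds for such an input $X$ exactly when $t^2\log t\,\Pr(X>t)\to0$, and hence for all finite constellations. Short proofs of the accompanying capacity results, based on known ideas, are included. One of these results needs a correction: with geometric noise of mean $\ew$, the minimum energy per bit is $\log2/\log(1+1/\ew)$, not $\ew\log2$.
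\end{abstract}

\section{Motivation and Notation}

At low signal-to-noise ratio, a wide class of fixed constellations matches the capacity of the Gaussian channel to second order \cite{prelov}. Martinez \cite{martinez} showed that photon counting behaves differently. His main result, Theorem~3 of \cite{martinez}, gives the first two coefficients of the mutual information of a fixed constellation for three noise models. He proves it by three separate calculations, each of which expands the channel law, the output law and the logarithm of their ratio to second order. We give a shorter proof, which also applies to continuous and unbounded inputs under the conditions stated below.

The channel output is
\begin{equation}
 Y=S(X)+Z .
\end{equation}
The input $X\ge0$ has a distribution that does not depend on the signal energy $\es$, with moments $\mu_1=\E X$ and $\mu_2=\E X^2$. Given $X$, the count $S(X)$ is Poisson with mean $\es X$. The noise $Z$ is independent of $(X,S(X))$. It is either zero, or Poisson with mean $\ew>0$, or geometric on $\{0,1,\dots\}$ with mean $\ew>0$. We write $Q_\lambda$ for the law of $Z$ plus an independent Poisson variable of mean $\lambda$, with $Q_\lambda(-1)=0$. Thus $Q_0$ is the noise law, and the output law is $P_Y=\E Q_{\es X}$. The capacity $\C(\es)$ is the supremum of $I(X;Y)$ over all inputs with $\mu_1\le1$. Logarithms are natural, and $\log^+x=\max(\log x,0)$.

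Three textbook facts are used \cite{pw}. The first is the chain rule: for any law $R$ on the outputs,
\begin{equation}\label{eq:chain}
 I(X;Y)+D(P_Y\|R)=\E D(Q_{\es X}\|R).
\end{equation}
The second is that a divergence from a positive law $B$ is a sum of non-negative terms,
\begin{equation}\label{eq:phi}
 D(A\|B)=\sum_y B(y)\,\phi\biggl(\frac{A(y)}{B(y)}\biggr),\qquad \phi(t)=t\log t-t+1 .
\end{equation}
The function $\phi$ is convex, $0\le\phi(t)\le(t-1)^2$, and $\phi(t)\sim\frac12(t-1)^2$ as $t\to1$. The third is that a law on the non-negative integers with mean at most $t$ has entropy at most $g(t)=(1+t)\log(1+t)-t\log t$.

Section~\ref{sec:main} states the results, numbered as in \cite{martinez}, and relates them to earlier work. The proof of the main result is in Appendices~\ref{app:zero} and~\ref{app:noise}, which do not depend on the other appendices for any finite constellation.

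\section{Main Results and Discussion}\label{sec:main}

\subsection{Capacity and Minimum Energy per Bit}

Let $Z=0$. The entropy bound gives
\begin{equation}\label{eq:up}
 \C(\es)\le g(\es)=\es\log\frac1{\es}+\Ord(\es).
\end{equation}
For a lower bound, fix $\lambda>\es$ and use the on-off input that equals $1/p$ with probability $p=\es/\lambda$ and is zero otherwise. The mutual information is the average divergence of the posterior of $X$ from its prior. A positive count identifies the input, and that divergence is then $\log(1/p)$. Hence
\begin{equation}\label{eq:low}
 \C(\es)\ge\Pr(Y>0)\log\frac1p=\frac{1-e^{-\lambda}}{\lambda}\,\es\log\frac{\lambda}{\es}.
\end{equation}
Dividing by $\es\log(1/\es)$, and letting first $\es$ and then $\lambda$ tend to zero, proves the following.

\begin{theorem}\label{thm:cap}
If $Z=0$, then $\C(\es)=-\es\log\es+\ord(-\es\log\es)$ as $\es\to0$.
\end{theorem}

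This argument is not new. Lapidoth, Shapiro, Venkatesan and Wang \cite{lsvw}, who found the result independently of \cite{martinez}, use the same input and also note the bound in Eq.~\eqref{eq:up}. Wang and Wornell \cite{ww} simplified their proof and obtained the next term.

The capacity per unit energy is $\C_1=\sup_{\es>0}\C(\es)/\es$, and the minimum energy per bit is $\ebMin=(\log2)/\C_1$.

\begin{theorem}\label{thm:cost}
Without noise or with Poisson noise, $\C_1=\infty$ and $\ebMin=0$. With geometric noise,
\begin{equation}\label{eq:cost}
 \C_1=\log\Bigl(1+\frac1{\ew}\Bigr),\qquad \ebMin=\frac{\log2}{\log(1+1/\ew)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Theorem~2 of \cite{martinez} gives $\C_1=1/\ew$ for geometric noise. That clause is false for every $\ew>0$, since $\log(1+1/\ew)<1/\ew$. The error is in the passage from Eq.~(23) to Eq.~(24) of that paper, which treats $t\log t$ as increasing although it decreases on $(0,1/e)$. The ratio $\ebMin/\ew$ in fact exceeds the Gaussian value of $-1.59$~dB, and approaches it as $\ew\to\infty$.

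Our proof combines Verd\'u's on-off argument \cite{verdu} with an entropy estimate. Jarzyna \cite{jarzyna} used the same estimate to obtain the value $\log(1+1/\ew)$ for displaced thermal light, whose counting law differs from ours. Geometric entropies were also used to bound the capacity of the present channel in \cite{gas}.

\subsection{Mutual Information of a Fixed Input}

The main result concerns the expansion
\begin{equation}\label{eq:exp}
 I(X;Y)=c_1\es+c_2\es^2+\ord(\es^2),\qquad \es\to0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $X\ge0$ have a fixed distribution with $\mu_1>0$ and $\mu_2<\infty$.

(a) If $Z=0$, then Eq.~\eqref{eq:exp} holds with
\begin{equation}\label{eq:c0}
 c_1=\E\Bigl[X\log\frac X{\mu_1}\Bigr],\qquad
 c_2=\frac12\Bigl(\mu_2-\mu_1^2-\mu_2\log\frac{\mu_2}{\mu_1^2}\Bigr)
\end{equation}
whenever $\E[X^2\log^+X]<\infty$, and in particular for every finite constellation. More precisely, it holds with these coefficients if and only if
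\begin{equation}\label{eq:tail}
 \lim_{t\to\infty}t^2\log t\,\Pr(X>t)=0 .
\end{equation}

(b) If $Z$ is Poisson or geometric with mean $\ew>0$, then Eq.~\eqref{eq:exp} holds with
\begin{equation}\label{eq:cn}
 c_1=0,\qquad c_2=\frac{\mu_2-\mu_1^2}{2\ew}.
\end{equation}
\end{theorem}
\begin{proof}
The first claim in (a) is proved in Appendix~\ref{app:zero}, and (b) in Appendix~\ref{app:noise}. The refinement in Eq.~\eqref{eq:tail} is proved in Appendix~\ref{app:tail}.
\end{proof}

No hypothesis on the tails of the input is stated in \cite{martinez}, where the calculation is written for constellations. Theorem~\ref{thm:main} covers every input with finite second moment for which the formulas given there are true.

\subsection{Discussion}

Both parts come from Eq.~\eqref{eq:chain}. Without noise we take for $R$ the Poisson law with the same mean as $Y$. The right-hand side is then exactly $c_1\es$, and $c_2$ is read off from the single term $y=2$ of $D(P_Y\|R)$.

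With noise we take $R=Q_0$. Fatou's lemma bounds each of the two terms on the left from below, and the two lower bounds add up to an upper bound for the right-hand side. Both must therefore be tight. Only the first derivative of the channel law is needed, and there is no Taylor remainder to control. The argument also shows why the two noises give the same coefficient: each has discrete Fisher information $1/\ew$, in the sense of Johnstone and MacGibbon \cite{jm}.

The closest earlier results follow two other routes. Weak-signal theorems \cite{ik,pvdm} express the mutual information as half the Fisher information times the input variance, which is the form of Eq.~\eqref{eq:cn}, under regularity conditions that must be checked for the channel. Alternatively, when the output is conditionally Poisson, one can expand the conditional means in the derivative formula of Guo, Shamai and Verd\'u \cite{gsv}. Gorle and Weissman \cite{gw} give related second-order identities for Poisson-sampled finite channels. The proof below needs neither a general weak-signal theorem nor an information-estimation identity.

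The use of Eq.~\eqref{eq:chain} at low energy is standard \cite{verdu,prelov}, as is the use of Fatou's lemma to bound a divergence below by Fisher information \cite{pw}. What we add is their combination with the non-asymptotic inequality in Eq.~\eqref{eq:quad}, and the treatment of the noiseless case.

\appendices

\section{Proof of the Capacity per Unit Energy}\label{app:cost}

For $Z=0$, Theorem~\ref{thm:cap} gives $\C_1=\infty$. With noise, put $d(\lambda)=D(Q_\lambda\|Q_0)$. The on-off input of Eq.~\eqref{eq:low} has $I(X;Y)/\es\ge D(Q_\lambda\|P_Y)/\lambda$, and $P_Y\to Q_0$ pointwise as $\es\to0$. Fatou's lemma in Eq.~\eqref{eq:phi} gives
\begin{equation}\label{eq:verdu}
 \C_1\ge d(\lambda)/\lambda\qquad\text{for every }\lambda>0 .
\end{equation}
For Poisson noise, $d(\lambda)=\ew\phi(1+\lambda/\ew)$, so the right-hand side is unbounded.

For geometric noise, $-\log Q_0(y)$ is affine in $y$ with slope $\kappa=\log(1+1/\ew)$. Therefore
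\begin{equation}
 d(\lambda)=\kappa\lambda-\bigl(H(Q_\lambda)-H(Q_0)\bigr).
\end{equation}
The bracket is non-negative, because adding an independent variable cannot decrease entropy. Eq.~\eqref{eq:chain} with $R=Q_0$ then gives $I(X;Y)\le\kappa\es\mu_1$, so $\C_1\le\kappa$. The bracket is also at most $g(\lambda+\ew)$, which is $\ord(\lambda)$ as $\lambda\to\infty$. Eq.~\eqref{eq:verdu} then gives $\C_1\ge\kappa$.

\section{Expansion without Noise}\label{app:zero}

Replacing $X$ by $X/\mu_1$ and $\es$ by $\mu_1\es$, we may assume that $\mu_1=1$. The claimed coefficients become $c_1=\E\phi(X)$ and $c_2=-\frac12\phi(\mu_2)$. Let $\es\le1$, and define
\begin{equation}
 \ell_y(x)=\frac{Q_{\es x}(y)}{Q_{\es}(y)}=x^ye^{\es(1-x)},\qquad r_y=\E\ell_y(X).
\end{equation}
Since $D(Q_{\es x}\|Q_{\es})=\es\phi(x)$, Eq.~\eqref{eq:chain} with $R=Q_{\es}$ reads
\begin{equation}\label{eq:exact}
 I(X;Y)=c_1\es-\sum_{y\ge0}Q_{\es}(y)\phi(r_y).
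\end{equation}
As $\mu_2$ is finite, the bounds $1-u\le e^{-u}\le1-u+u^2/2$ for $u\ge0$ give $r_0=1+\Ord(\es^2)$ and $r_1=1+\Ord(\es)$. Since $\phi(t)\le(t-1)^2$ and $Q_{\es}(1)\le\es$, the terms $y=0,1$ are $\Ord(\es^3)$. Also $r_2\to\mu_2$ and $Q_{\es}(2)\sim\es^2/2$. Hence
\begin{equation}\label{eq:T}
 I(X;Y)=c_1\es+c_2\es^2-T+\ord(\es^2),\qquad T=\sum_{y\ge3}Q_{\es}(y)\phi(r_y)\ge0 .
\end{equation}

It remains to bound $T$. By convexity, and because $\log\ell_y(x)\le y\log^+x+1$,
\begin{equation}
 Q_{\es}(y)\phi(r_y)\le Q_{\es}(y)\E\phi\bigl(\ell_y(X)\bigr)\le\E\bigl[y\,Q_{\es X}(y)\log^+X\bigr]+Q_{\es}(y).
\end{equation}
The mean and the third factorial moment of a Poisson law show that $\sum_{y\ge3}yQ_\lambda(y)\le\min(\lambda,\lambda^3)$. Summing over $y\ge3$, we obtain
\begin{equation}\label{eq:Tup}
 T\le\E\bigl[\min(\es X,\es^3X^3)\log^+X\bigr]+\es^3 .
\end{equation}
For a finite constellation this is $\Ord(\es^3)$. Whenever $\E[X^2\log^+X]<\infty$ it is $\ord(\es^2)$, by dominated convergence and $\min(u,u^3)\le u^2$.

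\section{Expansion with Poisson or Geometric Noise}\label{app:noise}

Define the score of the noise by $s(y)=Q_0(y-1)/Q_0(y)-1$. For Poisson noise, $s(y)=y/\ew-1$. For geometric noise, $s(0)=-1$ and $s(y)=1/\ew$ for $y\ge1$. In both cases
\begin{equation}\label{eq:score}
 \sum_yQ_0(y)s(y)^2=\frac1{\ew},\qquad \sum_yQ_\lambda(y)s(y)\le\frac\lambda{\ew},
\end{equation}
the second sum being $\lambda/\ew$ and $(1-e^{-\lambda})/\ew$ respectively. Differentiating the Poisson weights in the finite convolution that defines $Q_\lambda(y)$ gives
\begin{equation}\label{eq:der}
 \partial_\lambda Q_\lambda(y)=Q_\lambda(y-1)-Q_\lambda(y).
\end{equation}

We first bound $d(\lambda)=D(Q_\lambda\|Q_0)$. Write $L=Q_\lambda/Q_0$. Differentiate Eq.~\eqref{eq:phi} termwise, shift the index, and use $\log t\le t-1$:
\begin{equation}\label{eq:dprime}
 d'(\lambda)=\sum_yQ_\lambda(y)\log\frac{L(y+1)}{L(y)}
 \le\sum_yQ_0(y)\bigl(L(y+1)-L(y)\bigr)
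 =\sum_yQ_\lambda(y)s(y)\le\frac\lambda{\ew}.
\end{equation}
These operations are legitimate. For $0\le\lambda\le\Lambda$ we have $e^{-\Lambda}Q_0\le Q_\lambda\le e^\Lambda Q_\Lambda$, so $|\log L(y)|\le\Lambda-\log Q_0(y)=\Ord(1+y^2)$, and $Q_\Lambda$ has a finite second moment. Integrating from $d(0)=0$ gives
\begin{equation}\label{eq:quad}
 D(Q_\lambda\|Q_0)\le\frac{\lambda^2}{2\ew}\qquad\text{for all }\lambda\ge0 .
\end{equation}
Eq.~\eqref{eq:chain} with $R=Q_0$ now yields
\begin{equation}\label{eq:sum}
 \frac{I(X;Y)}{\es^2}+\frac{D(P_Y\|Q_0)}{\es^2}\le\frac{\mu_2}{2\ew}.
\end{equation}

Next we bound each term from below. For fixed $x$ and $y$, Eq.~\eqref{eq:der} gives
\begin{equation}
 \frac{Q_{\es x}(y)}{Q_0(y)}=1+\es xs(y)+\ord(\es),\qquad
 \frac{P_Y(y)}{Q_0(y)}=1+\es\mu_1s(y)+\ord(\es).
\end{equation}
The second relation follows from the first by dominated convergence, as $|\partial_\lambda Q_\lambda(y)|\le1$. Since $\phi(t)\sim\frac12(t-1)^2$,
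\begin{equation}
 \frac{P_Y(y)}{\es^2}\,\phi\biggl(\frac{Q_{\es x}(y)}{P_Y(y)}\biggr)\to\frac{(x-\mu_1)^2}2Q_0(y)s(y)^2,\qquad
 \frac{Q_0(y)}{\es^2}\,\phi\biggl(\frac{P_Y(y)}{Q_0(y)}\biggr)\to\frac{\mu_1^2}2Q_0(y)s(y)^2 .
\end{equation}
Sum these non-negative quantities over $y$, and average the first over $X$. Fatou's lemma and Eq.~\eqref{eq:score} give
\begin{equation}\label{eq:fatou}
 \liminf_{\es\to0}\frac{I(X;Y)}{\es^2}\ge\frac{\mu_2-\mu_1^2}{2\ew},\qquad
 \liminf_{\es\to0}\frac{D(P_Y\|Q_0)}{\es^2}\ge\frac{\mu_1^2}{2\ew}.
\end{equation}
The second inequality and Eq.~\eqref{eq:sum} give $\limsup I(X;Y)/\es^2\le(\mu_2-\mu_1^2)/(2\ew)$. Together with the first, this proves Eq.~\eqref{eq:cn}.

\section{The Exact Tail Condition without Noise}\label{app:tail}

Eq.~\eqref{eq:tail} is invariant under scaling, so we again take $\mu_1=1$. Eqs.~\eqref{eq:T} and~\eqref{eq:Tup} were derived using only $\mu_2<\infty$. We must therefore show that Eq.~\eqref{eq:tail} is equivalent to $T=\ord(\es^2)$.

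Suppose that Eq.~\eqref{eq:tail} holds. Then $\eta(t)=t^2(1+3\log t)\Pr(X>t)$ is bounded on $[1,\infty)$ and tends to zero. The function $h(t)=\min(\es t,\es^3t^3)\log^+t$ vanishes on $[0,1]$, is locally absolutely continuous, and satisfies $h'(t)\le\min(\es t,\es^3t^3)(1+3\log t)/t$ for almost every $t>1$. Substituting $u=\es t$, we find
\begin{equation}
 \E h(X)=\int_1^\infty h'(t)\Pr(X>t)\,dt\le\es^2\int_{\es}^\infty\min(u^{-2},1)\,\eta(u/\es)\,du .
\end{equation}
The last integral tends to zero by dominated convergence, and Eq.~\eqref{eq:Tup} gives $T=\ord(\es^2)$.

Conversely, the tangent to $\phi$ at $a>0$ gives $\phi(r)\ge r\log a-a$. Take $a=\es^{-1/2}$ and use $\sum_{y\ge3}Q_{\es}(y)\le\es^3$:
\begin{equation}
 T\ge\frac12\Pr(Y\ge3)\log\frac1{\es}-\es^{5/2}
 \ge\frac b2\Pr\Bigl(X>\frac1{\es}\Bigr)\log\frac1{\es}-\es^{5/2},
\end{equation}
where $b>0$ is the probability that a Poisson variable of mean one is at least three. Thus $T=\ord(\es^2)$ implies Eq.~\eqref{eq:tail}.

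The condition does not follow from $\mu_2<\infty$. The input with mass $k^{-2}e^{-2k^2}$ at $e^{k^2}$ for each $k\ge1$, and the remaining mass at zero, has $\mu_2=\sum_kk^{-2}$ but violates Eq.~\eqref{eq:tail} along $t=e^{k^2}/2$.

\end{document}
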